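\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\bf An Elementary Proof of the Localized Excess Risk Bound for Surrogate Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measurements that exist only at training time can still help a predictor, by supplying surrogate labels for unlabeled data. Ye, Zhang and Qu bound the excess risk of such a predictor using a Talagrand-type inequality, symmetrization, contraction and four entropy integrals. This note proves their bound from one scalar exponential inequality and one union bound along a chain of nets. Nothing about the surrogate has to be estimated, and the terms for imputation error, surrogate noise and unlabeled sample size turn out to be unnecessary. A second short argument, independent of the first, shows that under the hypotheses exactly as they were stated the constants can be taken to depend on the boundedness parameter alone. Neither argument imports a result from empirical process theory.
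\end{abstract}

\section{Introduction}\label{sec:intro}

Training data are often richer than the data a model sees in use. A research cohort may undergo laboratory tests, for example, while the resulting screening rule must work from a routine examination. Surrogate learning exploits the extra measurements indirectly. A model that uses them assigns labels to unlabeled subjects, and the final predictor is fitted to both the true and the assigned labels.

\citet{ye2026} make this procedure part of their active learning framework ALCATRAs. Their main result, Theorem~1 of that paper, bounds the excess risk of the final predictor when both it and the best predictor in the class lie within $\epsilon$ of the surrogate. Their proof follows the error through the imputation model, the surrogate regression and the unlabeled sample.

This note makes two contributions. The first is a self-contained proof, about a page long, that needs none of those three analyses (Theorem~\ref{thm:main}). It rests on the observation that two functions close to the surrogate are close to each other, so that only a difference of losses has to be controlled. The second concerns the constants. Both that proof and the original one produce constants involving the comparison between empirical and population norms, although the original statement lists no such dependence. Theorem~\ref{thm:convex} removes it.

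Section~\ref{sec:background} fixes the setting and reviews earlier work. Section~\ref{sec:method} explains the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses them. Complete proofs are in the Supplementary Material at the end of this note.

\section{Background}\label{sec:background}

\subsection{Notation and Surrogate Setting}

As in the analysis of \citet{ye2026}, the labeled pairs $(X_i,y_i)$, $1\le i\le N^L$, are independent with common law $P$. There are also $N^U$ unlabeled feature vectors. For a function $D$ of $(X,y)$, let $PD$ be its population mean and $P_LD$ its mean over the labeled sample. We write $\|\cdot\|_2$, $\|\cdot\|_L$ and $\|\cdot\|_U$ for the $L_2$ norms under the population, the labeled sample and the unlabeled sample. For $f$ in a fixed class $\F$, put
\[
\ell_f(X,y)=(f(X)-y)^2,\qquad R(f)=P\ell_f,
\]
and let $f^*$ minimize $R$ over $\F$.

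The surrogate is $\tilde g(X)=\hat g(X,\hat W(X))$. Here $\hat W$ imputes the vector $W$ of $Q$ auxiliary task outcomes, and $\hat g$ is a fitted regression of $y$ on $(X,W)$. For our purposes $\tilde g$ may be any function, depending on the data in any way. The estimator $\hat f\in\F$ minimizes $P_L\ell_f+\|f-\tilde g\|_U^2$, and we use only the consequence
\begin{equation}\label{eq:erm}
P_L\ell_{\hat f}+\|\hat f-\tilde g\|_U^2\le P_L\ell_{f^*}+\|f^*-\tilde g\|_U^2 .
\end{equation}

\subsection{Related Works: Surrogate Training and Chaining}

The only earlier proof of the theorem known to us is that of \citet{ye2026}. It applies Theorem~2.1 of \citet{bartlett2005} to the losses of all functions near $\tilde g$, and then bounds their variance by three further concentration arguments. \citet{xia2024} analyze a related estimator with an arbitrary surrogate and localize around $f^*$, as we do. Their guarantee is a different one, expressed through a critical radius of Rademacher complexity.

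The tools used here are known. Chaining with metric entropy goes back to \citet{dudley1967}, and its combination with a basic inequality is developed in \citet{vandegeer2000}. \citet{balazs2016} chain loss differences directly for penalized estimators, under Orlicz-norm conditions on the increments. Our Lemma~\ref{lem:exp} is an uncentered form of the self-normalized inequality of \citet[Lemma~2.1 and Theorem~2.1]{bercu2008}, and we reproduce their short argument. Self-normalized bounds for suprema appear in \citet{panchenko2003} and \citet{girard2025}. The proof of Theorem~\ref{thm:convex} uses the variance bound for convex classes \citep{lee1998} and the familiar reduction to a level set of the excess risk \citep{bartlett2006}, both proved where they are used. Table~\ref{tab:compare} compares the arguments.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the three proofs.}\label{tab:compare}
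\begin{tabular}{lccc}
\toprule
 & \citet{ye2026} & Theorem~\ref{thm:main} & Theorem~\ref{thm:convex}\\
\midrule
Concentration theorems for suprema & Yes & No & No\\
Symmetrization and contraction & Yes & No & No\\
Error analysis of $\hat W$ and $\hat g$ & Yes & No & No\\
Entropy integrals or sums & Four & One & None\\
Stability constant enters the bound & Yes & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

\section{Methodology}\label{sec:method}

The proof makes two changes to the original approach. First, we study $\ell_f-\ell_{f^*}$ in place of $\ell_f$. The variance of $\ell_f$ reflects how well $y$ can be predicted, which is why the original proof must analyze the surrogate. The difference is controlled by $f-f^*$ alone. By the triangle inequality, $\hat f$ lies in a ball of radius of order $\epsilon$ around $f^*$. This ball is nonrandom, so the dependence of $\tilde g$ on the labeled sample causes no difficulty.

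Second, we use a tail bound whose variance term is the sum of the population and empirical second moments. The assumed comparison of norms controls both. The bound is Gaussian at every scale, so it can be summed directly along a chain of fixed nets. That one sum gives both the complexity term and the dependence on the confidence level.

\section{Theoretical Results}\label{sec:theory}

\subsection{Localized Excess Risk Bound}

Each assumption in this section is contained in the corresponding hypothesis of \citet{ye2026}. Their conditions on the surrogate and imputation classes are not needed.

\begin{assumption}[Boundedness]\label{a:bdd}
Almost surely, $|y|\le B$ and $\sup_{f\in\F}|f(X)|\le B$.
\end{assumption}

\begin{assumption}[Entropy]\label{a:ent}
There are $C_\F>0$ and $\alpha\in(0,2)$ such that the covering numbers of $\F$ obey $\ln\mathcal N(\delta,\F,\|\cdot\|_U)\le C_\F\,\delta^{-\alpha}$ for all $\delta>0$.
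\end{assumption}

\begin{assumption}[Stability]\label{a:stab}
There is a nonrandom $\kappa\ge1$, which may depend on the sample sizes, such that almost surely
\[
\kappa^{-1}\|f-f'\|_2\le\|f-f'\|_S\le\kappa\|f-f'\|_2
\qquad\text{for all } f,f'\in\F,\ S\in\{L,U\}.
\]
\end{assumption}

\begin{assumption}[Localized Realizability]\label{a:real}
For a fixed $\epsilon>0$, we have $\|f^*-\tilde g\|_U\le\epsilon$ and $\|\hat f-\tilde g\|_U\le\epsilon$.
\end{assumption}

Theorem~1 of \citet{ye2026} asserts that, for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:source}
R(\hat f)-R(f^*)\le 2\epsilon^2+C_1\frac{\epsilon^{1-\alpha/2}}{\sqrt{N^L}}
+8B\sqrt{x+\ln 6}\;\Gamma+C_5\frac{x+\ln 6}{N^L},
\end{equation}
where
\[
\Gamma=\frac{\epsilon+\sqrt2L_g\|W-\hat W\|_L+\xi}{\sqrt{N^L}}
+\frac{\sqrt{C_2}\,\epsilon^{1/2-\alpha/4}}{(N^U)^{1/4}\sqrt{N^L}}
+\frac{\sqrt{C_3}\,Q^{1/4}+\sqrt{C_4}}{(N^L)^{3/4}} .
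\]
Here $L_g$ is a Lipschitz constant for the surrogate class and $\xi$ is the $L_2$ error of the best surrogate. We prove the inequality with the $\Gamma$ term deleted.

\begin{theorem}[Localized Excess Risk Bound]\label{thm:main}
Under Assumptions \ref{a:bdd}--\ref{a:real}, for every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:main}
R(\hat f)-R(f^*)\le
\underbrace{2\epsilon^2+C_1\frac{\epsilon^{1-\alpha/2}}{\sqrt{N^L}}}_{\text{Localization}}
+\underbrace{C_5\frac{x+\ln4}{N^L}}_{\text{Confidence}},
\end{equation}
where $C_1=2K\sqrt{C_\F}/(2^{1-\alpha/2}-1)$, $C_5=K^2/2$ and $K=34B\kappa^2$. If the inequalities in Assumptions \ref{a:ent}--\ref{a:real} hold only on an event $E$, then \eqref{eq:main} holds with probability at least $\Prob(E)-e^{-x}$.
\end{theorem}

Since $\Gamma\ge0$, this gives \eqref{eq:source} for any positive $C_2,C_3,C_4$.

\subsection{Constants Depending Only on Boundedness}

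The statement in \citet{ye2026} lets the constants depend on the boundedness and Lipschitz parameters, and its restatement in their supplement adds the entropy parameters. The $C_1$ obtained in their proof also contains a stability constant, as do $C_1$ and $C_5$ above. One more of their hypotheses eliminates this dependence.

\begin{assumption}[Convexity]\label{a:cvx}
The class $\F$ is convex.
\end{assumption}

\begin{theorem}[Bound Free of Entropy and Stability Constants]\label{thm:convex}
Under Assumptions \ref{a:bdd} and \ref{a:stab}--\ref{a:cvx}, for every $x>0$, with probability at least $1-e^{-x}$,
\[
R(\hat f)-R(f^*)\le\max\Big\{2\epsilon^2,\ 256B^2\,\frac{x+\ln2}{N^L}\Big\}.
\]
\end{theorem}

Under the original hypotheses, therefore, \eqref{eq:source} holds with $C_5=256B^2$ and arbitrary positive $C_1,\dots,C_4$. This meets the strictest reading of the original statement, even when $\kappa$ grows with the sample sizes.

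\section{Discussion}\label{sec:discussion}

The two theorems serve different purposes. Theorem~\ref{thm:convex} holds because almost sure stability is very restrictive: together with convexity, it confines $\F$ to a line in $L_2(P)$ (Lemma~\ref{lem:line}). Theorem~\ref{thm:main} makes no use of this collapse. It needs no convexity and allows stability to fail with small probability, which is the form in which stability is available for spaces of higher dimension \citep{cohen2013}.

The proofs also bear on the interpretation of \eqref{eq:source}. The term containing $(N^U)^{-1/4}$ is an additive remainder that can be dropped, so it does not by itself show a gain from unlabeled data. In \eqref{eq:main}, any benefit of a good surrogate appears through a small $\epsilon$. How small $\epsilon$ can be for a given acquisition policy is a separate question, which Assumption~\ref{a:real} leaves open.

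\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\appendix
\section{Theoretical Proofs}

Write $n=N^L$ and $\Delta=P-P_L$. Both proofs start from two facts. Factoring a difference of squares and using Assumption~\ref{a:bdd} gives
\begin{equation}\label{eq:lip}
|\ell_f-\ell_{f'}|=|f-f'|\,|f+f'-2y|\le4B|f-f'|\qquad(f,f'\in\F).
\end{equation}
Inequality \eqref{eq:erm} and Assumption~\ref{a:real} give
\begin{equation}\label{eq:basic}
P_L(\ell_{\hat f}-\ell_{f^*})\le\epsilon^2 .
\end{equation}

\subsection{Theorem 1: Localized Excess Risk Bound}

\begin{lemma}[Self-Normalized Tail Bound, after Bercu and Touati]\label{lem:exp}
For a fixed bounded function $D$ and $s,u>0$,
\[
\Prob\big\{\Delta D>s\sqrt{2u/n}\ \text{ and }\ PD^2+P_LD^2\le s^2\big\}\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Since $\cosh z\le e^{z^2/2}$, every real $z$ satisfies
$e^{z-z^2/2}\le2-e^{-z-z^2/2}\le1+z+z^2/2$.
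Taking $z=-\lambda D$ and averaging,
\[
Pe^{-\lambda D-\lambda^2D^2/2}\le1-\lambda PD+\tfrac12\lambda^2PD^2\le e^{-\lambda PD+\lambda^2PD^2/2}.
\]
By independence, $\E\exp\{n\lambda\Delta D-\tfrac12n\lambda^2(PD^2+P_LD^2)\}\le1$. For $\lambda=\sqrt{2u/n}/s$, the exponent exceeds $2u-u=u$ on the event in question. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove the version with an event $E$, and we may assume $\Prob(E)>0$. Put
\[
\delta_k=2\kappa\epsilon\,2^{-k},\qquad s_k=K\epsilon\,2^{-k},\qquad
H_k=C_\F(2^k/\epsilon)^{\alpha},\qquad u_k=2H_k+x+k\ln2 .
\]

\textbf{Part 1: Fixed nets and a union bound.}
Consider a subset of $\F$ whose pairwise $\|\cdot\|_2$-distances exceed $\delta_k$. For any one sample in $E$, its pairwise $\|\cdot\|_U$-distances exceed $2\epsilon2^{-k}$, so a $\|\cdot\|_U$-ball of radius $\epsilon2^{-k}$ contains at most one of its points. By Assumption~\ref{a:ent} it has at most $e^{H_k}$ points. For each $k\ge1$ fix a maximal such set $T_k$. It is nonrandom, and by maximality it is a $\delta_k$-net of $\F$ in $\|\cdot\|_2$. Let $T_0=\{f^*\}$.

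Apply Lemma~\ref{lem:exp} with $(s,u)=(s_k,u_k)$ to $D=\ell_f-\ell_{f'}$, for every $k\ge1$ and every $(f,f')\in T_k\times T_{k-1}$. The exceptional events have total probability at most
\[
\sum_{k\ge1}e^{2H_k-u_k}=e^{-x}\sum_{k\ge1}2^{-k}=e^{-x}.
\]
From now on, fix a sample in $E$ for which none of them occurs.

\textbf{Part 2: A chain from $f^*$ to $\hat f$.}
Assumptions \ref{a:stab} and \ref{a:real} give $\|\hat f-f^*\|_2\le\kappa\|\hat f-f^*\|_U\le2\kappa\epsilon=\delta_0$. So for every $k\ge0$ there is $f_k\in T_k$ with $\|\hat f-f_k\|_2\le\delta_k$, and $f_0=f^*$. Let $D_k=\ell_{f_k}-\ell_{f_{k-1}}$. Since $\|f_k-f_{k-1}\|_2\le3\delta_k$, inequality \eqref{eq:lip} and Assumption~\ref{a:stab} yield
\[
PD_k^2+P_LD_k^2\le16B^2(1+\kappa^2)(3\delta_k)^2\le1152\,B^2\kappa^4\epsilon^24^{-k}\le s_k^2 .
\]
Part 1 therefore gives $\Delta D_k\le s_k\sqrt{2u_k/n}$. The same two facts show that $|\Delta(\ell_{\hat f}-\ell_{f_k})|\le4B(1+\kappa)\delta_k\to0$. Telescoping,
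\begin{align*}
\Delta(\ell_{\hat f}-\ell_{f^*})=\sum_{k\ge1}\Delta D_k
&\le\frac{K\epsilon}{\sqrt n}\sum_{k\ge1}2^{-k}\Big(2\sqrt{H_k}+\sqrt{2(x+k\ln2)}\Big)\\
&\le C_1\frac{\epsilon^{1-\alpha/2}}{\sqrt n}+K\epsilon\sqrt{\frac{2(x+\ln4)}{n}} .
\end{align*}
In the last step, the first series is geometric with ratio $2^{\alpha/2-1}<1$. The second is bounded by Jensen's inequality, using $\sum_{k\ge1}k2^{-k}=2$.

\textbf{Assembling the bound.}
By $\epsilon v\le\epsilon^2+v^2/4$, the last term above is at most $\epsilon^2+C_5(x+\ln4)/n$. By \eqref{eq:basic}, $R(\hat f)-R(f^*)\le\epsilon^2+\Delta(\ell_{\hat f}-\ell_{f^*})$. Together these give \eqref{eq:main}.
\end{proof}

\subsection{Theorem 2: Constants Depending Only on Boundedness}

\begin{lemma}[Stable Convex Classes Lie on a Line]\label{lem:line}
Under Assumptions \ref{a:stab} and \ref{a:cvx}, the image of $\F$ in $L_2(P)$ is contained in a line.
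\end{lemma}

\begin{proof}
The set $\F-\F$ is convex and symmetric, so the scalar multiples of its elements form a vector space $V$. Each $h\in V$ satisfies $\|h\|_2\le\kappa\|h\|_L$ almost surely. Let $p=P\{\kappa|h(X)|<\|h\|_2\}$. With probability $p^n$ all labeled points fall in this set, and then $\kappa\|h\|_L<\|h\|_2$. Hence $p=0$.

Suppose that $h_1,h_2\in V$ are orthonormal in $L_2(P)$. Discarding countably many null sets, we find a point $z$ with
\[
\kappa\,|ah_1(z)+bh_2(z)|\ge\sqrt{a^2+b^2}
\]
for all rational $a,b$, and hence for all real $a,b$. This is impossible, because a linear form on $\mathbb R^2$ vanishes at some nonzero vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $t$ be the claimed bound and let $\F_t=\{f\in\F:R(f)-R(f^*)=t\}$.

\textbf{Part 1: A single function.}
Fix $f\in\F_t$, and put $h=f-f^*$ and $D=\ell_f-\ell_{f^*}$. By convexity of $\F$, for $0\le\theta\le1$,
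\[
0\le R(f^*+\theta h)-R(f^*)=2\theta P[h(f^*-y)]+\theta^2\|h\|_2^2 .
\]
Letting $\theta\downarrow0$ shows that $P[h(f^*-y)]\ge0$, and $\theta=1$ then gives $\|h\|_2^2\le t$. Thus $PD=t$, $|D|\le4B^2$ and, by \eqref{eq:lip}, $PD^2\le16B^2t$. Take $\lambda=1/(64B^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $Pe^{-\lambda D}\le1-3\lambda t/4\le e^{-3\lambda t/4}$. By Markov's inequality,
\[
\Prob\{P_LD\le t/2\}\le e^{n\lambda t/2}\,e^{-3n\lambda t/4}=e^{-nt/(256B^2)}\le e^{-x}/2 .
\]

\textbf{Part 2: Two functions suffice.}
On the line of Lemma~\ref{lem:line}, $R$ is a strictly convex quadratic. Hence $\F_t$ has at most two elements up to equality in $L_2(P)$. By Assumption~\ref{a:stab}, members of $\F$ that are equal in $L_2(P)$ agree on the labeled sample. Part 1 therefore shows that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:level}
P_L(\ell_f-\ell_{f^*})>t/2\ge\epsilon^2\qquad\text{for all }f\in\F_t .
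\end{equation}
If $R(\hat f)-R(f^*)>t$, then by continuity the segment from $f^*$ to $\hat f$ contains some $f\in\F_t$. Convexity of the empirical risk and \eqref{eq:basic} give $P_L(\ell_f-\ell_{f^*})\le\epsilon^2$, so \eqref{eq:level} fails. Hence $R(\hat f)-R(f^*)\le t$ whenever \eqref{eq:level} holds.
\end{proof}

\end{document}
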